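\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lm}{\lambda}
\newcommand{\ovl}{\overline}
\DeclareMathOperator{\kur}{kur}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\bf Optimal Concentration Inequalities from Likelihood Ratio Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen used the likelihood ratio method to multiply the Chernoff bound by a factor which depends only on the sample size $n$ and the kurtosis $\kappa$ of the tilted distribution. We find the exact value of the best such factor when $n/\kappa$ is large, for every $\kappa>21/5$ and, apart from a sparse set of $n$, for every $\kappa\in(1,21/5]$. The extremal distributions are supported on $\{0,1\}$, $\{0,1,4\}$ or $\{-1,0,1\}$. We also give an explicit factor, valid for all $n$, which takes the size of the tilt into account and is optimal up to a relative error $O(\kappa/n)$.
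\end{abstract}

\tableofcontents

\section{Introduction}

Tail bounds for sample means are used to choose sample sizes and to certify statistical procedures, so any slack in them costs data. To be specific, let $X_1,\dots,X_n$ be i.i.d.\ samples of a nondegenerate random variable $X$ whose moment generating function $\phi$ is finite near a point $\tau\ge0$, and let $z=\phi'(\tau)/\phi(\tau)$. The Chernoff bound for $\Pr\{\ovl X_n\ge z\}$ is $[e^{-z\tau}\phi(\tau)]^n$. By means of the likelihood ratio (LR) method, Chen \cite[Theorem 2]{Chen} sharpened it to
\begin{equation}\label{chen}
\Pr\{\ovl X_n\ge z\}\le\Big(\frac12+\varDelta\Big)[e^{-z\tau}\phi(\tau)]^n,\qquad
\varDelta=\min\Big\{\frac12,\ \frac{C_{BE}\,\kappa^{3/4}}{\sqrt n}\Big\}.
\end{equation}
Here $C_{BE}$ is the Berry--Esseen constant, and
\begin{equation}\label{kappa}
\kappa=\frac{\phi(\tau)[\phi''''(\tau)-4z\phi'''(\tau)]+3[\phi''(\tau)]^2}{[\phi''(\tau)-z^2\phi(\tau)]^2}-3
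\end{equation}
is the kurtosis of the tilted distribution $e^{\tau x}\Pr\{X\in\mathrm dx\}/\phi(\tau)$. The attraction of (\ref{chen}) is that it needs only four derivatives of $\phi$ at one point. It has two weaknesses. The factor is not the best function of $n$ and $\kappa$. Moreover, it tends to $\frac12$, whereas for fixed $\tau>0$ the true factor is of order $n^{-1/2}$, by the theorem of Bahadur and Ranga Rao \cite{BR}.

The first weakness can be reduced by better normal approximation. The standardized third absolute moment is at most $\sqrt\kappa$, so $\kappa^{3/4}$ may be replaced by $\sqrt\kappa$. Shevtsova \cite{S13} showed that $C_{BE}\le0.4690$, and in \cite{S12} she gave bounds of asymptotically optimal structure in terms of the third absolute moment. Esseen \cite{Esseen} proved that $C_{BE}\ge c_E=(3+\sqrt{10})/(6\sqrt{2\pi})$, and He and Cheng \cite{HC} recently showed that $c_E$ is valid for all sufficiently large $n$. These results do not identify the best factor in (\ref{chen}). Exact results under a kurtosis constraint are known to us only for a single random variable; see Veraar \cite{Veraar} and Li, Han, Jiang and Gao \cite{LHJG}. The second weakness was addressed for bounded variables by Talagrand \cite{Tal}. Fan, Grama and Liu \cite{FGL} and Anade, Gorce, Mary and Perlaza \cite{AGMP} obtained explicit factors consisting of a Mills ratio and a Berry--Esseen error. For fixed $\tau>0$ these two terms have the same order, so the loss in the error term affects the leading constant.

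In this paper we solve the extremal problem behind (\ref{chen}) without using the Berry--Esseen inequality. The main result, Theorem \ref{exact}, gives the exact best factor and all extremal distributions for large $n/\kappa$, with a sparse set of exceptions when $\kappa\le21/5$. Section 2 formulates the problem and constructs these distributions. Section 3 gives explicit inequalities for every $n$ and shows that they are nearly optimal for every size of the tilt. Section 4 states the exact solution, and Section 5 concludes. The proofs are collected in the Appendices.

Our notation is as follows. For a nondegenerate random variable $Y$, or for its distribution, $\kur Y=\E(Y-\E Y)^4/(\Var Y)^2$ and
\[
P_n(Y)=\Pr\{\ovl Y_n\le\E Y\},
\]
where $\ovl Y_n$ is the average of $n$ i.i.d.\ samples. We write $\E[Y;A]$ for the expectation of $Y$ times the indicator $\mathbb I_A$ of an event $A$, and $x_\pm=\max\{\pm x,0\}$. The distance from $x$ to the nearest integer is $\langle x\rangle$, and $\Phi$ is the standard normal distribution function.

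\section{Likelihood Ratio Method}

\subsection{General Principle}

Let $\E_\tau$ denote expectation when the samples have the tilted distribution. This distribution has mean $z$, and we denote its variance by $\sigma^2$. Inserting the likelihood ratio gives the standard identity
\begin{equation}\label{R}
\Pr\{\ovl X_n\ge z\}=R\,[e^{-z\tau}\phi(\tau)]^n,\qquad
R=\E_\tau\big[e^{-n\tau(\ovl X_n-z)};\ \ovl X_n\ge z\big].
\end{equation}
From now on $\kappa$ may be any upper bound for the tilted kurtosis (\ref{kappa}). Dropping the exponential in (\ref{R}), we get
\[
R\le Q_n(\kappa):=\sup\{P_n(Y):\ \kur Y\le\kappa\}.
\]
Conversely, if $Y$ is bounded, then $R=P_n(Y)$ for $X=-Y$ and $\tau=0$. So whenever the supremum is attained by a bounded $Y$ of kurtosis $\kappa$, the number $Q_n(\kappa)$ is the smallest one which can replace $\frac12+\varDelta$ in (\ref{chen}).

We shall use the parameters
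\[
v=\frac1{\kappa+3},\qquad d=\sqrt{1-4v},\qquad p=\frac{1-d}2,\qquad \lm=nv,\qquad b=\frac1{\sqrt{2\pi\lm}}.
\]
The Bernoulli distribution with mean $p$ has variance $v$ and kurtosis $\kappa$. The value $p=\frac16$ corresponds to $\kappa=\frac{21}5$.

\subsection{Construction of Extremal Distributions}

Let $k$ be an integer near $np$ and let $r=k/n$. Put $j=4$ if $k\ge np$, and $j=-1$ if $k<np$. For small $t\ge0$ consider the distribution with masses
\begin{equation}\label{three}
1-r+\frac tj,\qquad r-\frac t{j-1},\qquad \frac t{j(j-1)}\qquad\text{at the points }0,\ 1,\ j.
\end{equation}
It has mean $r$ and variance $r(1-r)+t$. With
\[
q_r(x)=x^2+(1-4r)(x+1)+6r^2,
\]
the function $(x-r)^4-x(x-1)q_r(x)$ is affine in $x$. Hence (\ref{three}) has kurtosis $\kappa$ exactly when
\begin{equation}\label{quad}
\kappa\,[r(1-r)+t]^2=r(1-r)[1-3r(1-r)]+t\,q_r(j).
\end{equation}
We define $\nu_k$ to be the distribution (\ref{three}) in which $t$ is the least nonnegative root of this quadratic equation. If $k=np$, it is the Bernoulli distribution. In all cases $P_n(\nu_k)$ is a finite sum of trinomial probabilities.

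\section{Concentration Inequalities for Arbitrary Sample Size}

\subsection{Explicit Bounds}

Define
\[
M_0(u)=e^{u^2/2}[1-\Phi(u)],\qquad M_1(u)=1-u^2+\sqrt{2\pi}\,u^3M_0(u).
\]

\begin{theorem}\label{explicit}
Let $n\ge1$ and $\kappa\ge1$. Then
\begin{equation}\label{first}
R\le Q_n(\kappa)\le\frac12+\frac b6\Big(3+d+\frac5\lm\Big)
=\frac12+\frac{3\sqrt{\kappa+3}+\sqrt{\kappa-1}+5(\kappa+3)^{3/2}/n}{6\sqrt{2\pi n}}.
\end{equation}
Moreover, with $a=\tau\sigma\sqrt{\kappa+3}$ and $u=2\sqrt\lm\,\sinh\frac a2$,
\begin{equation}\label{second}
R\le U:=\Big(1+\frac3{7\lm}\Big)M_0(u)\cosh\frac a2+\frac b6\Big(3+d\,M_1(u)+\frac5\lm\Big).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{explicitapp}. It follows the smoothing method of Prawitz \cite{P72}, with a majorant due to Graham and Vaaler \cite{GV}.

The combination $3\sqrt{\kappa+3}+\sqrt{\kappa-1}$ is three times the span plus the skewness of a standardized two-point distribution, as in Esseen's asymptotic formula \cite{Esseen}. By the Cauchy--Schwarz inequality it is at most $\sqrt{112\kappa/3}<(3+\sqrt{10})\sqrt\kappa$. So for every $\kappa$ the coefficient of $n^{-1/2}$ in (\ref{first}) is smaller than $c_E\sqrt\kappa$, and hence smaller than the one in (\ref{chen}), whatever the true value of $C_{BE}$ may be. For example, if $X$ is exponential, then $\kappa=9$ and the coefficient is $0.879$. In (\ref{chen}) with $C_{BE}=0.4690$ it is $2.437$, and Esseen's constant times the exact third absolute moment is $0.989$.

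For fixed $\tau>0$ and $n\to\infty$, we have $U\sim b/(1-e^{-a})$, which is of the correct order $n^{-1/2}$.

\subsection{Tightness}

\begin{theorem}\label{tight}
There is an absolute constant $C$ with the following property. Suppose that $nd\ge1$ or that $np$ is an integer. Then
\[
Q_n(\kappa)\ge\frac12+\frac b6\Big(3+d-\frac C\lm\Big).
\]
Moreover, for every prescribed value of $\tau\sigma\ge0$ there is a two-point variable $X$, with tilted kurtosis at most $\kappa$, such that $R\ge(1-C/\lm)\,U$.
\end{theorem}

The proof is in Appendix \ref{tightapp}. Thus no bound depending only on $n$, $\kappa$ and $\tau\sigma$ can improve (\ref{second}) by more than a relative amount $O(\kappa/n)$, uniformly over small, moderate and large deviations.

\section{Concentration Inequalities with the Optimal Factor}

We now state the main result.

\begin{theorem}\label{exact}
The following statements hold.

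(I): For every $\kappa_0>\frac{21}5$ there is a constant $C$ such that, for all $\kappa\ge\kappa_0$ and all $n\ge C\kappa$,
\[
Q_n(\kappa)=\max\big\{P_n(\nu_{\lfloor np\rfloor}),\ P_n(\nu_{\lceil np\rceil})\big\}.
\]

(II): For every $\kappa\in(1,\frac{21}5]$ there is a constant $C$ such that, for all $n\ge C$ with $np-\lfloor np\rfloor\notin(0,C/n)$,
\[
Q_n(\kappa)=P_n(\nu_{\lceil np\rceil}).
\]

In both cases the distributions displayed are well defined, and every maximizer is an increasing affine image of one of them. Consequently
\[
\Pr\{\ovl X_n\ge z\}\le Q_n(\kappa)\,[e^{-z\tau}\phi(\tau)]^n
\]
with the stated value of $Q_n(\kappa)$, and equality holds for some $X$ and $z$ with tilted kurtosis $\kappa$.
\end{theorem}

The proof is in Appendix \ref{exactapp}. It first shows that a nearly extremal distribution is close to a two-point distribution, and then makes a local comparison. He and Cheng \cite{HC} use the same general plan for the Berry--Esseen constant. In the present problem the extremal distributions usually have a third atom, and the local comparison is made by rounding to the integers.

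If $np$ is an integer, the optimal factor is the binomial probability
\[
Q_n(\kappa)=\sum_{i=0}^{np}\binom ni p^i(1-p)^{n-i}.
\]
The sample sizes excluded in (II) are finite in number if $p$ is rational. Otherwise they have density zero, by equidistribution. Some exclusion is necessary, as shown at the end of Appendix \ref{exactapp}.

\section{Conclusion}

For large $n/\kappa$ we have replaced the factor in Chen's inequality by the smallest possible one. For every $n$ we have given an explicit factor which is nearly optimal for all sizes of the tilt. We have not computed the constants $C$ of Theorem \ref{exact}. The exact value of $Q_n(\kappa)$ is not determined for small $n/\kappa$, where (\ref{chen}) can be smaller than (\ref{first}), or for the sample sizes excluded in (II).

\appendix

\section{Proofs of Inequalities for Arbitrary Sample Size}

\subsection{Preliminary Results}

Let $\xi$ have mean $0$, variance $v$ and kurtosis at most $\kappa$. Then
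\[
\E\xi^4\le v-3v^2,\qquad \Var(\xi^2)\le vd^2.
\]
Let $f$ be the characteristic function of $\xi$, let $F=f^n$, and let $S$ be the sum of $n$ independent copies of $\xi$. Taking $\xi=\sqrt v\,(X-z)/\sigma$ under the tilted distribution gives $R=\E[e^{-aS};S\ge0]$. Taking for $\xi$ a positive multiple of $\E Y-Y$ gives $P_n(Y)=\Pr\{S\ge0\}$.

Put $y=2\sin\frac s2$, $\alpha=2\sinh\frac a2$ and $w=e^{-\lm y^2/2}$. In integrals over $0\le y\le2$ we regard $s\in[0,\pi]$ as a function of $y$. For $a>0$ we have the Gaussian integrals
\begin{equation}\label{gauss}
\begin{gathered}
\frac1\pi\int_0^\infty(1,\,y^2,\,y^4)\,w\dd y=\Big(b,\ \frac b\lm,\ \frac{3b}{\lm^2}\Big),\\
\frac1\pi\int_0^\infty\frac{\alpha w}{\alpha^2+y^2}\dd y=M_0(u),\qquad
\frac1\pi\int_0^\infty\frac{y^4w}{\alpha^2+y^2}\dd y=\frac{b\,M_1(u)}\lm.
\end{gathered}
\end{equation}

The next lemma adapts to the fourth moment the symmetrization argument used by Prawitz \cite{P73}.

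\begin{lemma}\label{cf}
For $0\le s\le2\pi$ we have $|f(s)|^2\le1-vy^2$ and $|\im f(s)|\le vd\,s^3/6$. In particular, $|F|\le w$.
\end{lemma}

\begin{proof}
Consider
\[
g(x)=\frac{1-\cos\sqrt x}x=\frac12\prod_{k\ge1}\Big(1-\frac x{4\pi^2k^2}\Big)^2.
\]
On $[0,4\pi^2]$ it is a product of nonnegative decreasing affine functions, so it is convex and decreasing. Its extension $\tilde g$ by zero beyond $4\pi^2$ is convex, nonincreasing and at most $g$. Let $\tilde\xi$ be the difference of two independent copies of $\xi$, so that $\E\tilde\xi^2=2v$ and $\E\tilde\xi^4\le2v$. Jensen's inequality with the weight $\tilde\xi^2/(2v)$ gives
\[
1-|f(s)|^2=s^2\,\E[\tilde\xi^2g(s^2\tilde\xi^2)]\ge2vs^2\,\tilde g\Big(\frac{s^2\,\E\tilde\xi^4}{2v}\Big)\ge2vs^2g(s^2)=vy^2.
\]
Next, $h(x)=\sin\sqrt x/\sqrt x=\int_0^1\cos(t\sqrt x)\dd t$ satisfies $|h'|\le\frac16$. Since $\E\xi=0$,
\[
|\im f(s)|=s\,\big|\E[\xi\,(h(s^2\xi^2)-h(s^2v))]\big|\le\frac{s^3}6\,\E|\xi(\xi^2-v)|\le\frac{vd\,s^3}6 .\qedhere
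\]
\end{proof}

\begin{lemma}\label{jac}
If $g$ is a nonnegative nonincreasing function of $y\ge0$, then
\[
\int_0^\pi g\dd s\le\int_0^\infty\Big(1+\frac37y^2\Big)g\dd y,\qquad
\int_0^\pi y^2g\dd s\le\frac{3\pi}4\int_0^\infty y^2g\dd y .
\]
Moreover, $d\,s^3e^{vy^2/2}\le d\,y^3+\frac56y^5$ for $0\le s\le\pi$.
\end{lemma}

\begin{proof}
It suffices to treat indicators of intervals starting at $0$. The first two claims then read $s\le y+y^3/7$ and $2(s-\sin s)\le\pi y^3/4$. Since $\mathrm ds/\mathrm dy=(1-y^2/4)^{-1/2}$ and $2(s-\sin s)=\int_0^sy^2\dd s$, the functions
\[
\frac{s-y}{y^3},\qquad \frac{2(s-\sin s)}{y^3},\qquad \frac{d\,(s^3e^{vy^2/2}-y^3)}{y^5}
\]
are power series in $y$ with nonnegative coefficients. They are therefore largest at $y=2$. There the first equals $(\pi-2)/8<\frac17$ and the second equals $\pi/4$. The third equals $de^{2v}(\pi^3-8e^{-2v})/32$. As $de^{2v}=de^{(1-d^2)/2}\le1$, this is at most $(\pi^3-8e^{-1/2})/32<\frac56$.
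\end{proof}

\subsection{Proof of Theorem \ref{explicit}}\label{explicitapp}

Let $a>0$. Graham and Vaaler \cite{GV} proved that the entire function
\[
H(x)=\frac{\sin^2\pi x}{\pi^2}\sum_{k\ge0}e^{-ak}\Big[\frac1{(x-k)^2}-\frac a{x-k}+\frac ax\Big]
\]
satisfies $H(x)\ge e^{-ax}\,\mathbb I_{\{x\ge0\}}$ for all real $x$. Define
\[
\mathcal C(s)=\sum_{k\ge0}e^{-ak}\cos ks=\frac12+\frac{\sinh a}{\alpha^2+y^2},\qquad
\mathcal S(s)=\sum_{k\ge0}e^{-ak}\sin ks=\frac{\sin s}{\alpha^2+y^2}.
\]
The formulas
\[
\frac{\sin^2\pi x}{\pi^2x^2}=\frac1\pi\int_0^{2\pi}\Big(1-\frac s{2\pi}\Big)\cos sx\dd s,\qquad
\frac{\sin^2\pi x}{\pi^2x}=\frac1{2\pi^2}\int_0^{2\pi}\sin sx\dd s
\]
give $\E H(S)=\frac1\pi\int_0^{2\pi}(\mathcal A\re F+\mathcal B\im F)\dd s$, where
\[
\mathcal A=\Big(1-\frac s{2\pi}\Big)\mathcal C+\frac a{2\pi}\mathcal S,\qquad
\mathcal B=\Big(1-\frac s{2\pi}\Big)\mathcal S+\frac a{2\pi}\,[\mathcal C(0)-\mathcal C].
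\]
We have $\mathcal A\ge0$, because $(2\pi-s)\sinh a+a\sin s\ge0$. For $0<s\le\pi$,
\[
\mathcal A(s)+\mathcal A(2\pi-s)=\mathcal C(s),\qquad \mathcal B(s)=\mathcal S(s)+\mathcal K(s),\qquad \mathcal B(2\pi-s)=\mathcal K(s),
\]
where
\[
\mathcal K(s)=\frac{y^2}{\alpha^2+y^2}\cdot\frac{a\coth\frac a2-s\cot\frac s2}{4\pi}.
\]
The inequalities $1\le x\coth x\le\cosh^2x$ for $x>0$ and $\cos^2x\le x\cot x\le1$ for $0<x\le\frac\pi2$ show that $0\le\mathcal K\le y^2/(8\pi)$. Using $|F|\le w$, $\sin s\dd s=y\dd y$, Lemma \ref{jac} and (\ref{gauss}), we obtain
\begin{equation}\label{master}
\E[e^{-aS};S\ge0]\le\frac1\pi\int_0^\infty\Big(1+\frac37y^2\Big)\mathcal Cw\dd y+\frac{3b}{16\lm}+\frac1\pi\int_0^2\frac{y\im F}{\alpha^2+y^2}\dd y .
\end{equation}
Here $\mathcal C$ is viewed as a decreasing function of $y\ge0$. By Chebyshev's association inequality, $\int_0^\infty y^2\mathcal Cw\dd y\le\lm^{-1}\int_0^\infty\mathcal Cw\dd y$. So the first term in (\ref{master}) is at most
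\[
\Big(1+\frac3{7\lm}\Big)\Big(\frac b2+M_0(u)\cosh\frac a2\Big).
\]
By Lemmas \ref{cf} and \ref{jac}, for $0\le s\le\pi$,
\begin{equation}\label{imF}
|\im F|\le n|f|^{n-1}|\im f|\le nw\,e^{vy^2/2}\,|\im f|\le\frac{\lm w}6\Big(d\,y^3+\frac56y^5\Big).
\end{equation}
So the last term in (\ref{master}) is at most $bdM_1(u)/6+5b/(12\lm)$. Since $\frac3{14}+\frac3{16}+\frac5{12}<\frac56$, this proves (\ref{second}) for $a>0$.

Now let $a\downarrow0$ in (\ref{master}). The integral of $y^2w\sinh a/(\alpha^2+y^2)$ tends to $0$, and therefore
\begin{equation}\label{master0}
\Pr\{S\ge0\}\le\frac12+\frac b2+\Big(\frac3{14}+\frac3{16}\Big)\frac b\lm+\frac1\pi\int_0^2\frac{\im F}y\dd y .
\end{equation}
Together with (\ref{imF}) this gives (\ref{first}), which implies (\ref{second}) for $a=0$. \qed

\subsection{Proof of Theorem \ref{tight}}\label{tightapp}

We may assume $\lm\ge1$. The implied constants in this proof are absolute. Let $k=\lceil np\rceil$ and $r=k/n$. By hypothesis $r\in[p,1-p]$, so a Bernoulli variable $N$ with mean $r$ has variance at least $v$ and kurtosis at most $\kappa$. Choose $X$ so that its tilted distribution is that of $r-N$, with the prescribed value of $\tau\sigma$. Then $\tau\le a$.

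In this proof, let $S$ be the sum of $n$ copies of $r-N$, and let $F$ be its characteristic function. Since $S$ is integer valued, Fourier inversion gives, for $a>0$,
\begin{equation}\label{inv}
R\ge\E[e^{-aS};S\ge0]=\frac1\pi\int_0^\pi\mathcal C\re F\dd s+\frac1\pi\int_0^2\frac{y\im F}{\alpha^2+y^2}\dd y .
\end{equation}
We have $|F|=[1-r(1-r)y^2]^{n/2}\le w$. Since $|r-p|\le1/n$, Taylor's formula shows that for $s\le1$,
\[
|F|=w\,[1+O(y^2+\lm y^4)],\qquad \arg F=\lm d\,y^3/6+O(y^3+\lm y^5).
\]
It follows that
\[
\re F=w+O(\lm^{-1}\sqrt w),\qquad \im F=\lm d\,y^3w/6+O(\lm^{-1}y\sqrt w).
\]
These two estimates also hold for $1\le s\le\pi$, because $|F|\le w$. By Lemma \ref{jac}, the association inequality and the substitution $y\mapsto\sqrt2\,y$, both $\int_0^\pi\mathcal C\sqrt w\dd s$ and $\int_0^\infty\mathcal C\sqrt w\dd y$ are $O(\int_0^\infty\mathcal Cw\dd y)$. Also $\mathrm ds\ge\mathrm dy$, and $w=O(\lm^{-1}\sqrt w)$ for $y\ge2$. So (\ref{inv}) and (\ref{gauss}) give
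\[
R\ge\big[1-O(\lm^{-1})\big]\Big(\frac b2+M_0(u)\cosh\frac a2\Big)+\frac{bd\,M_1(u)}6-O\Big(\frac b\lm\Big)\ge\big[1-O(\lm^{-1})\big]U .
\]
When $a\downarrow0$ in the identity in (\ref{inv}), the part $\sinh a/(\alpha^2+y^2)$ of $\mathcal C$ contributes exactly $\frac12$. The same estimates then give
\begin{equation}\label{lowerB}
P_n(N)\ge\frac12+\frac b6(3+d)-O(b/\lm).
\end{equation}
This proves the bound for $Q_n(\kappa)$ and covers the case $a=0$. \qed

\section{Proofs of Inequalities with the Optimal Factor}\label{exactapp}

We argue along a sequence of pairs $(n,\kappa)$ such that $\lm\to\infty$ and $p\to p_*<\frac12$. In \emph{Case I}, $p_*<\frac16$, and $p_*=0$ is allowed. In \emph{Case II}, $\kappa$ is constant and $\frac16\le p<\frac12$. All statements refer to sufficiently late terms of the sequence, and we pass to subsequences when convenient. The symbols $O$ and $o$, and the positive constants $c$ and $C$, may depend on the sequence but not on the term. Note that $1/n=o(v)$. Put
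\[
\beta=\frac b{6\lm},\qquad \psi(x)=x^2+(1-4p_*)x-1+2p_* .
\]
An integer $k=np+O(1)$ is called \emph{admissible} if $k\ge np$ or if we are in Case I.

\subsection{Distributions on the Integers}

Call an integer-valued variable $N$, or its distribution, \emph{regular} if
\[
\E N=p+O(1/n),\qquad \E[N^4;\ N\notin\{0,1\}]=O(1/n).
\]
Its masses at $0$ and $1$, its variance and its fourth central moment are then within $O(1/n)$ of $1-p$, $p$, $v$ and $v(1-3v)$. Its characteristic function $\chi$ satisfies $|\chi(s)|\le e^{-cvs^2}$ for $|s|\le\pi$. For an integer $k=np+O(1)$ put
\[
\Gamma(s)=\chi(s)^{n-1}e^{-\ii ks},\qquad \zeta=e^{\ii s}-1,\qquad I_m=\frac1{2\pi}\int_{-\pi}^\pi\Gamma(s)\,\zeta^m\dd s .
\]
The third absolute central moment of $N$ is $O(v)$, so $\Gamma(s/\sqrt\lm)\to e^{-s^2/2}$. By dominated convergence,
\begin{equation}\label{I02}
I_0\sim b,\qquad I_2\sim-b/\lm .
\end{equation}
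These estimates are uniform over the mixtures of two regular distributions.

\begin{lemma}\label{linear}
Let $\nu$ and $\nu'$ be regular with the same mean $r=k/n$, where $k$ is an integer. Put $\rho(x)=nx(x-1)[\nu'(x)-\nu(x)]$ and $\|\rho\|=\sum_xx^2|\rho(x)|$. Then
\begin{align*}
P_n(\nu')-P_n(\nu)&=\beta\Big[\sum_x(x-2)\rho(x)+o(\|\rho\|)\Big],\\
nv^2(\kur\nu'-\kur\nu)&=\sum_x\psi(x)\rho(x)+o(\|\rho\|).
\end{align*}
\end{lemma}

\begin{proof}
We differentiate along the segment from $\nu$ to $\nu'$. Let $N$ have a distribution on this segment, and let $G(x)$ be the probability that the sum of $n-1$ copies of $N$ is at most $k-x$. The derivative of $P_n$ is $n\sum_x[\nu'(x)-\nu(x)]G(x)$, and affine terms of $G$ do not contribute to it.

For integers $x$, the remainder of the binomial expansion of $(1+\zeta)^x$ is bounded by the modulus of the first omitted term. This follows by induction from $|1+\zeta|=1$. Fourier inversion therefore gives
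\[
G(0)-G(x)=\frac1{2\pi}\int_{-\pi}^\pi\Gamma\,\frac{e^{\ii sx}-1}\zeta\dd s
=xI_0+\binom x2I_1+\binom x3I_2+O\Big(\Big|\binom x4\Big|\lm^{-2}\Big).
\]
To estimate $I_1$, integrate the derivative of the periodic function $\chi(s)^ne^{-\ii ks}$ over a period:
\[
0=\int_{-\pi}^\pi\Gamma\;\E[(N-r)e^{\ii sN}]\dd s=\int_{-\pi}^\pi\Gamma\,\big[\zeta\Var N+O(s^2/n)\big]\dd s .
\]
Hence $I_1=O(\lm^{-5/2})=o(\beta)$. By (\ref{I02}), $G(x)$ is an affine function plus $\beta x(x-1)[x-2+o(1)x^2]$, uniformly in $x$. This proves the first formula.

Let $\mu_2$ and $\mu_4$ be the second and fourth central moments of $N$. The derivative of the kurtosis is $(n\mu_2^2)^{-1}\sum_x[q_r(x)-2\mu_4/\mu_2]\rho(x)$. Here $\mu_2\sim v$ and $\mu_4/\mu_2\to1-3p_*(1-p_*)$, while $q_{p_*}-2+6p_*(1-p_*)=\psi$. This proves the second formula.
\end{proof}

Let $B_k$ be the value of $P_n$ at the Bernoulli distribution $\pi_k$ with mean $k/n$. For $k=np+O(1)$,
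\begin{equation}\label{bern}
nv^2(\kur\pi_k-\kappa)=-(d+o(1))(k-np),\qquad B_k-B_{k+1}=\beta\,(2-3p+o(1)).
\end{equation}
The first relation follows from $\kur\pi_k=1/[r(1-r)]-3$, where $r=k/n$. For the second, let $h(x)=\binom{n-1}kt^k(1-t)^{n-1-k}$ with $t=(k+x)/n$. Differentiating the binomial distribution function in its parameter gives $B_k-B_{k+1}=\int_0^1[h(x)-h(1)]\dd x$. On $[0,1]$ we have $h\sim b$ and $(\ln h)''\sim-1/\lm$, and $h$ is largest at $x=k/(n-1)=p+o(1)$. So the integral equals
\[
\frac b{2\lm}\Big[(1-p)^2-\int_0^1(x-p)^2\dd x+o(1)\Big]=\beta\,(2-3p+o(1)).
\]

\begin{lemma}\label{lattice}
For admissible $k$ the distribution $\nu_k$ exists and is regular, and $P_n(\nu_k)=B_k+O(\beta)$. Moreover:

(a) Within any bounded distance of $np$, $P_n(\nu_k)$ is strictly decreasing in $k\ge np$ and, in Case I, strictly increasing in $k\le np$.

(b) Let $\nu$ be regular with mean $k/n$. Put $\varepsilon=nv^2(\kur\nu-\kappa)$ and $D'=n\sum_{x\notin\{0,1,j\}}x^4\nu(x)$. Then
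\[
P_n(\nu)\le P_n(\nu_k)+\beta\,(C\varepsilon_+-c\,\varepsilon_--cD'),
\]
and $\nu=\nu_k$ if $\varepsilon=D'=0$.
\end{lemma}

\begin{proof}
We have $\psi(4)=19-14p_*>0$ and, in Case I, $\psi(-1)=6p_*-1<0$. So $(k-np)/\psi(j)\ge0$, and $\mu:=(j-2)/\psi(j)$ is positive. For $nt=O(1)$ the distribution (\ref{three}) is regular. By Lemma \ref{linear} and (\ref{bern}), its kurtosis minus $\kappa$, multiplied by $nv^2$, equals
\[
-(d+o(1))(k-np)+(\psi(j)+o(1))\,nt .
\]
By the intermediate value theorem, (\ref{quad}) has a least nonnegative root, and it satisfies $nt=(d/\psi(j)+o(1))(k-np)$. Lemma \ref{linear} now gives
\begin{equation}\label{value}
P_n(\nu_k)=B_k+\beta\,[\mu d\,(k-np)+o(1)].
\end{equation}
The limit of $\mu d$ is at most $\frac16$ for $j=4$ and at least $3$ for $j=-1$, while $\frac12<2-3p_*\le2$. So (a) follows from (\ref{bern}) and (\ref{value}). Note that for $k=np$, (\ref{value}) holds with either value of $\mu$.

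For (b), apply Lemma \ref{linear} to the pair $\nu_k,\nu$. Then $\rho(x)\ge0$ for $x\ne j$. Since $\psi(j)\ne0$, the second formula of that lemma shows that $\|\rho\|=O(|\varepsilon|+D')$, which proves the last assertion. Subtracting $\mu$ times the second formula from the first gives
\[
\frac{P_n(\nu)-P_n(\nu_k)}\beta=\mu\varepsilon-\sum_x[\mu\psi(x)-x+2]\rho(x)+o(|\varepsilon|+D').
\]
Now $\mu\psi(x)-x+2=\mu(x-j)(x-j')$, where
\[
j'=\tfrac92-3p_*\in(3,5)\quad\text{if }j=4,\qquad j'=\tfrac13+2p_*\in(0,1)\quad\text{if }j=-1 .
\]
This polynomial vanishes at $j$ and is at least $cx^2$ at all integers outside $\{0,1,j\}$. Since $\rho(0)=\rho(1)=0$, (b) follows.
\end{proof}

\subsection{Nearly Extremal Distributions}

\begin{lemma}\label{local}
Suppose that $\kur Y\le\kappa$ and $P_n(Y)\ge\frac12+\frac b6(3+d)-O(\beta)$. After an increasing affine transformation of $Y$, there is a partition into events $A_0,A_1,A_*$, determined by $Y$, such that $\Pr\{A_*\}=O(1/n)$ and
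\[
|Y-i|\le\tfrac13\ \text{on }A_i,\qquad \E[Y\mid A_i]=i\qquad(i=0,1).
\]
Moreover, the nearest integer $N$ to $Y$ is regular, and $\eta=Y-N$ satisfies $\E\eta^2=O(1/n)$.
\end{lemma}

\begin{proof}
Let $\xi$ be the positive multiple of $\E Y-Y$ with variance $v$. Put $\gamma=-\E\xi^3/v$ and $\theta=d-|\gamma|$. The variable $\xi^2+\gamma\xi-v$ is orthogonal to $1$ and $\xi$, and
\begin{equation}\label{pearson}
\E(\xi^2+\gamma\xi-v)^2=\Var(\xi^2)-v\gamma^2\le v(d^2-\gamma^2).
\end{equation}
So $\theta\ge0$, and (\ref{pearson}) is at most $2v\theta$. Hence $\E[\xi^4;|\xi|>3]=O(v\theta)$. Since $|\sin x-x+x^3/6|\le\min\{x^4,|x|^5\}$, we get
\begin{equation}\label{imf}
\im f(s)=v\gamma s^3/6+O(v\theta s^4+vs^5).
\end{equation}
By the hypothesis, (\ref{master0}), the first two inequalities in (\ref{imF}), and (\ref{imf}),
\[
\frac{bd}6-O(\beta)\le\frac1\pi\int_0^2\frac{\im F}y\dd y\le\frac{b|\gamma|}6+O\Big(\frac\theta\lm+\beta\Big).
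\]
As $1/\lm=o(b)$, this gives $\theta=O(1/\lm)$. Suppose that $\gamma<0$. Then (\ref{imf}) gives $-\pi<n\arg f(s)<0$ for $0<s\le\lm^{-2/5}$. So $\im F<0$ there, and $|F|\le w$ shows that the integral is at most $o(b)$. This is impossible, since $d$ is bounded away from $0$. Thus $\gamma=d-O(1/\lm)$.

The roots of $x^2-\gamma x-v$ are $x_-=-p(1+O(1/\lm))$ and $x_+=x_-+1+O(1/\lm)$. Replace $Y$ by $(-\xi-x_-)/(x_+-x_-)$. Then $Y(Y-1)$ is orthogonal to $1$ and $Y$, and
\[
\E Y=p+O(1/n),\qquad \E[Y^2(Y-1)^2]=O(1/n).
\]
Let $A_i=\{|Y-i|\le\frac14\}$, and let $A_*$ be the complement of $A_0\cup A_1$. Then
\begin{equation}\label{clusters}
\E[(Y-i)^2;A_i]=O(1/n),\qquad \E[1+Y^4;A_*]=O(1/n).
\end{equation}
The centered variables $Y(Y-1)^2$ and $Y^2(Y-1)$ differ from $Y\mathbb I_{A_0}$ and $(Y-1)\mathbb I_{A_1}$, respectively, by $O(Y^2(Y-1)^2)$. So $\E[Y-i;A_i]=O(1/n)$, and hence $\Pr\{A_1\}=p+O(1/n)$ and $\E[Y\mid A_i]=i+O(1/\lm)$.

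Keep these events, and apply a second affine map which sends the two conditional means to $0$ and $1$. This map tends to the identity. It preserves (\ref{clusters}), because the second moment about a point is smallest at the mean. All the assertions follow.
\end{proof}

\subsection{Rounding to the Integers}

Let $Y=N+\eta$ be as in Lemma \ref{local}. Let $k$ be the nearest integer to $n\E N$, and put
\[
\delta=n\E N-k,\qquad D=n\E[N^4;|N|>4].
\]
Let $\nu$ be obtained from the distribution of $N$ by moving the signed mass $\delta/n$ from $1$ to $0$. It is regular and has mean $k/n$. The next lemma compares the probability gained by this rounding with the resulting change of kurtosis.

\begin{lemma}\label{round}
There is a number $\ell\ge0$ such that $|\delta|+n\E\eta^2\le C\ell$ and
\begin{align}
P_n(Y)&\le P_n(\nu)-c\,b\ell+o(\beta D),\label{gain}\\
nv^2\,|\kur\nu-\kur Y|&\le C(J^3\ell+D/J)\qquad\text{for all }J\ge4.\label{cost}
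\end{align}
\end{lemma}

\begin{proof}
For i.i.d.\ samples $Y_i=N_i+\eta_i$, put $T=\sum N_i$ and $Z=n\E Y-k-\sum\eta_i$. Then
\[
P_n(Y)=\Pr\{T\le k+Z\},\qquad \E Z=\delta .
\]
Let $K$ and $L$ be the numbers of samples of types $A_1$ and $A_*$. Let $\mathcal F$ be generated by $L$ and the values of the samples of type $A_*$. Let $T_*$, $W_*$ and $V$ be the sums of $N_i$, $\eta_i$ and $1+|N_i|$ over these samples. Then $T=K+T_*$ and $\E V^2=O(1)$. Given $\mathcal F$, the variable $K$ is binomial with parameters $n-L$ and $p+O(1/n)$. We may write
\[
Z=n\E Y-k-W_0(n-L-K)-W_1(K)-W_* ,
\]
where $W_i$ is a centered random walk with steps distributed as $\eta$ given $A_i$, and $W_0$, $W_1$, $(\mathcal F,K)$ are independent. Define
\[
Z'=n\E Y-k-W_0(n-k)-W_1(k)-W_*,\qquad \ell=\E|Z'| .
\]
Then $\E Z'=\delta$, and $Z'$ and $T$ are conditionally independent given $\mathcal F$.

\medskip\noindent\emph{Step 1: estimates in terms of $\ell$.}
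By Jensen's inequality, $|\delta|\le\ell$, and each of $W_0(n-k)$, $W_1(k)$ and $W_*-\E W_*$ has absolute mean at most $2\ell$. Since $\Pr\{L=0\}\ge c$, it follows that $|\E W_*|\le C\ell$ and $\E|W_*|\le C\ell$. Restricting the last expectation to $\{L=1\}$ gives
\begin{equation}\label{defect}
n\E[|\eta|;A_*]\le C\ell .
\end{equation}

Let $\omega(x)=\sqrt x+x$. Every centered random walk satisfies
\[
\E|W(m)|\le C\,\omega(m/m')\,\E|W(m')| .
\]
For $m>m'$ this follows from the triangle inequality and the monotonicity of $\E|W(m)|$. For $1\le m\le m'$, take $l=\lfloor m'/m\rfloor$ disjoint blocks of $m$ steps, with sums $V_1,\dots,V_l$. The Marcinkiewicz--Zygmund inequality gives $\E|W(m')|\ge c\,\E(\sum V_i^2)^{1/2}\ge c\sqrt l\;\E|W(m)|$.

Since $k\ge c\lm$, $n-k\ge c\lm$ and $|K-k|+L\le|T-k|+V$, we deduce that
\begin{equation}\label{couple}
\E\big[\,|Z-Z'|\ \big|\ \mathcal F,K\big]\le C\ell\,\omega\Big(\frac{|T-k|+V}\lm\Big).
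\end{equation}
As $\E|T-k|=O(\sqrt\lm)$, this gives $\E|Z-Z'|=o(\ell)$. In particular $\E|Z|=(1+o(1))\ell$. Since $\Var Z=n\Var\eta=O(1)$, we also have $\ell=O(1)$.

We have $|\eta|\le\frac12$ always, and $|\eta|\le\frac13$ with probability tending to $1$. Therefore
\[
1-|\E e^{2\pi\ii\eta}|^2=\E[1-\cos2\pi(\eta_1-\eta_2)]\ge c\,\E\big[(\eta_1-\eta_2)^2;|\eta_2|\le\tfrac13\big]\ge c\Var\eta .
\]
It follows that $2\pi\E\langle Z\rangle\ge1-|\E e^{2\pi\ii Z}|\ge c\Var Z$. Together with $|\delta|=\langle\delta\rangle\le\langle Z\rangle+|Z-\delta|$, this shows that $\E Z^2\le C\,\E\langle Z\rangle$. Finally, $|Z|\le\langle Z\rangle+2Z^2$ and $\E(Z-\delta)^4\le\Var Z+3(\Var Z)^2$. We conclude that
\begin{equation}\label{sizes}
\E\langle Z\rangle\ge c\ell,\qquad \E Z^4\le C\ell,\qquad n\E\eta^2=\Var Z+(\E W_*)^2/n\le C\ell .
\end{equation}

\medskip\noindent\emph{Step 2: proof of (\ref{gain}).}
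Let $h(x)=\min\{1,(1+2x)_+\}$, and put $h_i(x)=h(x-i)-h(-i)$ for integers $i$. The function $h$ majorizes $\mathbb I_{\{x\ge0\}}$ and agrees with it at the integers. Thus
\begin{equation}\label{sum}
P_n(Y)-\Pr\{T\le k\}\le\sum_i\E[h_i(Z);\,T=k+i].
\end{equation}
Each $h_i$ vanishes at $0$, has slope $2$ on $[i-\frac12,i]$, and has slope $0$ elsewhere. Hence
\[
\sum_ih_i(x)=x-\langle x\rangle,\qquad \sum_i|h_i(x)|\le2|x| .
\]
In this step take $J=\lm^{1/4}$. By (\ref{sizes}),
\begin{equation}\label{tail}
\sum_{|i|>J}\E|h_i(Z)|\le2\,\E[|Z|;|Z|>J/2]\le C\ell/J^3=o(b\ell).
\end{equation}
So we need only consider $|i|\le J$ in (\ref{sum}). For these $i$,
\begin{equation}\label{llt}
\big|\Pr\{T=k+i\mid\mathcal F\}-b\big|\le C(J+V)/\lm .
\end{equation}
This is trivial if $V>\lm/2$. Otherwise $K$ has conditional mean $k+O(1+V)$ and conditional variance $\lm+O(1+V)$, and this variance is at least $c\lm$. The local limit theorem says that a binomial probability differs from the corresponding normal density by at most an absolute constant divided by the variance. This gives (\ref{llt}).

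By (\ref{couple}), (\ref{llt}) and $\E V^2=O(1)$, replacing $Z$ by $Z'$ in the terms with $|i|\le J$ changes their sum by at most
\[
2\,\E\big[|Z-Z'|;\,|T-k|\le J\big]\le C\,b\ell\,J^{3/2}\lm^{-1/2}=o(b\ell).
\]
By conditional independence and (\ref{llt}), the new sum differs from $b\sum_{|i|\le J}\E h_i(Z')$ by at most $C\lm^{-1}\E[|Z'|(J+V)]$. The variable $Z'+W_*$ is independent of $\mathcal F$ and has absolute mean at most $C\ell$. By (\ref{defect}),
\[
\E[|W_*|V]\le n\E[|\eta|(1+|N|);A_*]+n\E[|\eta|;A_*]\,\E V\le CJ\ell+D/J^3 .
\]
So this difference is $O((J\ell+D/J^3)/\lm)=o(b\ell+\beta D)$.

The function $\sum_{|i|\le J}h_i$ is $2$-Lipschitz. Using $\E|Z-Z'|=o(\ell)$ and (\ref{tail}), we get $\sum_{|i|\le J}\E h_i(Z')=\delta-\E\langle Z\rangle+o(\ell)$. Altogether,
\[
P_n(Y)\le\Pr\{T\le k\}+b\delta-b\,\E\langle Z\rangle+o(b\ell+\beta D).
\]
Along the segment from the distribution of $N$ to $\nu$, the probability that the sum is at most $k$ has derivative $\delta I_0$. By (\ref{I02}), $P_n(\nu)=\Pr\{T\le k\}+b\delta+o(b\ell)$. Now (\ref{gain}) follows from (\ref{sizes}).

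\medskip\noindent\emph{Step 3: proof of (\ref{cost}).}
Let $J\ge4$ and $1\le m\le4$. Since $\eta$ is centered on $A_0$ and on $A_1$, (\ref{defect}) and (\ref{sizes}) give
\[
n|\E Y^m-\E N^m|\le Cn\E\eta^2+Cn\E[|\eta|(1+|N|^3);A_*]\le C(J^3\ell+D/J).
\]
Passing from $N$ to $\nu$ changes each of these moments by $|\delta|/n\le\ell/n$. So the second and fourth central moments of $Y$ and $\nu$ differ by at most $C(J^3\ell+D/J)/n$. Both variances are $v+O(1/n)$, and both fourth central moments are $O(v)$. This proves (\ref{cost}).
\end{proof}

\subsection{Proof of Theorem \ref{exact}}

Suppose that (I) or (II), including the description of the maximizers, fails for every $C$. We then obtain a sequence in Case I or Case II, respectively. In Case II the hypothesis on $n$ ensures that
\begin{equation}\label{gap}
n(np-k)\to\infty\qquad\text{for every sequence of integers }k<np .
\end{equation}
By Lemma \ref{lattice}, the distributions displayed in the theorem exist. Let $P^*$ be the claimed value of $Q_n(\kappa)$. The failure means that there are variables $Y$ with $\kur Y\le\kappa$ and $P_n(Y)\ge P^*$ which are not increasing affine images of the displayed distributions.

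By Lemma \ref{lattice} and (\ref{lowerB}), $P^*\ge\frac12+\frac b6(3+d)-O(\beta)$. So Lemmas \ref{local} and \ref{round} apply. With their notation, put $\varepsilon=nv^2(\kur\nu-\kappa)$. By (\ref{cost}),
\begin{equation}\label{eps}
\varepsilon_+\le C(J^3\ell+D/J)\qquad\text{for all }J\ge4 .
\end{equation}

First suppose that $k$ is admissible. Taking $J=\lm^{1/4}$ in (\ref{eps}) gives $\beta\varepsilon_+=o(b\ell+\beta D)$. Since $D\le D'$, inequality (\ref{gain}) and Lemma \ref{lattice}(b) yield
\[
P^*\le P_n(Y)\le P_n(\nu_k)-c\,b\ell-c\,\beta(\varepsilon_-+D').
\]
By Lemma \ref{lattice}(a), $P_n(\nu_k)\le P^*$, and the inequality is strict unless $\nu_k$ is one of the displayed distributions. Hence it is one of them, and $\ell=\varepsilon_-=D'=0$. Then $\varepsilon_+=0$ by (\ref{eps}), so $\nu=\nu_k$. Also $\ell=0$ forces $\eta=0$ almost surely and $\delta=0$. Thus $Y$ has distribution $\nu_k$, which is a contradiction.

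Now suppose that $k$ is not admissible. Then we are in Case II and $k<np$. Apply Lemma \ref{linear} to the pair $\pi_k,\nu$, for which $\rho\ge0$ and $\|\rho\|=O(1)$. With (\ref{bern}) it gives $P_n(\nu)=B_k+O(\beta)=P^*+O(\beta)$. So $\ell=O(1/n)$ by (\ref{gain}). It also gives
\[
\varepsilon=(d+o(1))(np-k)+\sum_x\psi(x)\rho(x)+o(\|\rho\|).
\]
Here $\psi(x)\ge cx^2$ for integers $x$ with $|x|\ge2$, and $\psi(-1)=6p-1\ge0$.

If $p>\frac16$, then $\varepsilon\ge c(np-k)+cD$. Taking for $J$ a large constant in (\ref{eps}), we get $np-k=O(\ell)=O(1/n)$, contrary to (\ref{gap}). If $p=\frac16$, then $np-k\ge\frac16$, so $\varepsilon\ge c$. But (\ref{eps}) with $J=\lm^{1/4}$ gives $\varepsilon_+\to0$. This contradiction finishes the proof of (I) and (II). The resulting tail inequality and its case of equality follow from Section 2.1. \qed

\medskip
Finally, we explain the exclusion in (II). Suppose that $k=\lfloor np\rfloor$ satisfies $0<np-k=o(1/n)$ along a sequence of $n$, as happens for suitable irrational $p$. The Bernoulli distribution with mean $p$ then has $P_n=B_k-O(b(np-k))=B_k-o(\beta)$. By (\ref{bern}) and (\ref{value}), $P_n(\nu_{k+1})\le B_k-c\beta$. So the formula in (II) fails for these $n$.

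\end{document}
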